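# How Spiked Covariances Decorrelate the Double Descent Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares with at least as many samples as features, adding spikes to Gaussian data leaves the distribution of the test error unchanged. We ask whether it leaves the test error itself unchanged when the bulk and the label noise are held fixed. At the interpolation threshold it does not. One spike of any fixed positive strength multiplies the error by a random factor that survives in the limit, even if the spike is too weak to create an outlier eigenvalue. We find the limiting joint law of the two errors. For arbitrarily many spikes of arbitrary strengths, we express the limiting correlation of the log errors as an explicit triple integral. The errors become independent exactly when an effective number of spikes diverges. We also compute the correlation away from the threshold.

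## 1 Introduction

The average test error of least squares on Gaussian data is well understood (Breiman & Freedman, 1983; Hastie et al., 2022). Spiked versions of the problem are motivated by neural networks, where one large gradient step changes the feature matrix from $F_0$ to approximately $F_0+P$, with $P$ of low rank (Ba et al., 2022; Moniri et al., 2023). Li & Sonthalia (2024) model this by $X=A+Z$, with a bulk $A$ and an independent spike $Z$. They compute the expected risk when $d/n\to c\neq1$. For their signal-plus-noise targets, they conclude that the spike matters only at finite size.

An expected risk does not compare two fits on the same data. Yet $F_0$ and $F_0+P$ are built from the same samples. This suggests the following question.

> *If the bulk and the label noise are held fixed, how much does adding spikes change the test error?*

For spike strengths $s_1,s_2,\dots$, the answer is governed by the *effective number of spikes*
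$$D=\sum_j \frac{s_j}{1+s_j}.$$

**Contributions.**

1. For one spike and $n=d$, we find the limiting joint law of the errors with and without the spike (Theorem 1). The correlation of their logarithms is below one for every positive strength.
2. For $n=d$, we give a formula for this correlation that holds uniformly over the number and strengths of the spikes (Theorem 2). The errors agree in the limit if and only if $D\to0$. They become independent if and only if $D\to\infty$.
3. For $n-d$ large, we show that the correlation of the errors is asymptotically an explicit rational function of $n$, $d$ and $D$ (Theorem 3).

**Other Related Works.** Li & Sonthalia (2025) compute expected risks for more spike strengths and targets. Li et al. (2021) and Zhu & Lu (2026) study the fluctuations and tails of a single risk. Adlam & Pennington (2020) and Lin & Dobriban (2021) decompose the variance of the predictor by source of randomness. We know of no earlier result on the joint law studied here.

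Our question is one of noise sensitivity (Benjamini et al., 1999), which Bordenave et al. (2020) studied for top eigenvectors. The closest random matrix results concern decorrelation of small singular values under scalar shifts (Cipolloni et al., 2024a) and of eigenvectors under deformations (Cipolloni et al., 2024b). They allow non-Gaussian entries, which we do not. However, they need the perturbation to exceed its critical size by a small power of $n$, and they do not describe the critical window.

In physics, Aleiner & Matveev (1998) and Marchetti et al. (2003) computed level correlations of Hermitian matrices under low-rank perturbations. The product in Theorem 2 has the form of the channel factor of Verbaarschot et al. (1985). Our passage from a sum over partitions to a triple integral follows an idea used by Ha (1994) and Lesage et al. (1995) for the Calogero–Sutherland model.

**Paper structure.** Section 2 collects the results we cite and explains the difficulty at the threshold. Section 3 defines the model, Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the appendices.

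## 2 Challenges at the Interpolation Threshold

### 2.1 Random Matrix Theory Background

A spike of strength $s$ on an identity covariance creates an outlier sample eigenvalue exactly when $s>\sqrt c$ (Baik & Silverstein, 2006).

We use two facts about a standard Wishart matrix $W$ of dimension $k$ with $f\ge k$ degrees of freedom.

- **(W1)** If $G$ is a fixed $k\times m$ matrix of rank $m$, then $(G^TW^{-1}G)^{-1}$ is Wishart with $f-k+m$ degrees of freedom and scale $(G^TG)^{-1}$ (Muirhead, 1982, Theorem 3.2.11).
- **(W2)** If $L=f-k\ge4$, then (von Rosen, 1988)
$$\mathbb E\operatorname{tr}W^{-1}=\frac{k}{L-1},\qquad \mathbb E\operatorname{tr}W^{-2}=\frac{k(f-1)}{L(L-1)(L-3)},\qquad \operatorname{Var}\operatorname{tr}W^{-1}=\frac{2\,\mathbb E\operatorname{tr}W^{-2}}{L-1}.$$

For a partition $\kappa$, let $C_\kappa$ be the zonal polynomial. It is a symmetric polynomial of degree $|\kappa|$ in the nonzero eigenvalues of its argument. Put
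$$(\alpha)_\kappa=\prod_{(i,j)\in\kappa}\Big(\alpha+j-1-\frac{i-1}2\Big),\qquad \chi_\kappa(q_1,\dots,q_d)=\frac{C_\kappa(\operatorname{diag}q)}{C_\kappa(I_d)}.$$
Let $H(2\kappa)$ be the product of the hook lengths of $(2\kappa_1,2\kappa_2,\dots)$. Below, $O,O_1,O_2$ are independent Haar orthogonal matrices, $m\le d$, and sums run over partitions with at most $m$ parts.

- **(Z1)** The coefficients of $C_\kappa$ are nonnegative (Knop & Sahi, 1997), and $C_\kappa(I_m)=4^{|\kappa|}|\kappa|!\,(m/2)_\kappa/H(2\kappa)$ (Macdonald, 1995, Chapter VII).
- **(Z2)** For positive semidefinite $m\times m$ matrices, $\mathbb E\,C_\kappa(POQO^T)=C_\kappa(P)C_\kappa(Q)/C_\kappa(I_m)$ (Muirhead, Theorem 7.2.5).
- **(Z3)** For $m\times d$ matrices $Y,Y'$, (Z2) and Muirhead's Theorem 7.4.1 give
$$\mathbb E\,e^{\operatorname{tr}(Y^TO_1Y'O_2)}=\sum_\kappa\frac{C_\kappa(YY^T)\,C_\kappa(Y'Y'^T)}{4^{|\kappa|}|\kappa|!\,(d/2)_\kappa\,C_\kappa(I_m)}.$$
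- **(Z4)** For a standard Gaussian $m\times d$ matrix $B$ and $\alpha$ near $0$ (Muirhead, Theorem 10.3.7),
$$\frac{\mathbb E\det((B+Y)(B+Y)^T)^\alpha}{\mathbb E\det(BB^T)^\alpha}=\sum_\kappa\frac{(-\alpha)_\kappa}{(d/2)_\kappa}\,\frac{C_\kappa(-YY^T/2)}{|\kappa|!}.$$
- **(Z5)** Let $d\to\infty$, and let $\kappa=(a,b,1^l)$ with $(2a,2b,l)/d\to(x,y,p)$. For fixed $J$ and $t_1,\dots,t_J\in[0,1]$, the main theorem of Okounkov & Olshanski (1998) gives
$$\chi_\kappa(1-t_1,\dots,1-t_J,1,\dots,1)\to\prod_{j\le J}\varphi(t_j),\qquad \varphi(t)=\frac{1-pt}{\sqrt{(1+xt)(1+yt)}}.\tag{2.1}$$

### 2.2 Challenges with the Peak

Risk formulas for $c\ne1$ rest on the concentration of quadratic forms in $A^\dagger$. At $n=d$ these forms do not concentrate. A few small singular values determine them, and the expected risk is infinite. We therefore work with exact distributions and, at the threshold, with logarithms of the risks.

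## 3 Problem Setting

### 3.1 Data Model

Let $n\ge d$, and let the bulk $A\in\mathbb R^{n\times d}$ have independent standard normal entries. Fix an orthonormal basis $u_1,\dots,u_d$ and strengths $s_j\ge0$, any number of which may vanish. Set
$$X=A+Z,\qquad Z=\sum_j\sqrt{s_j}\,v_ju_j^T,$$
where the $v_j\sim\mathcal N(0,I_n)$ are independent of each other and of $A$. The rows of $X$ have covariance $\Sigma=I+\sum_js_ju_ju_j^T$. With one spike, this is the model of Li & Sonthalia (2024) with $\tau_A^2=d$ and $\theta^2=s\|v\|^2$. The amplitudes are Gaussian, as in Li & Sonthalia (2025).

Write
$$t_j=\frac{s_j}{1+s_j},\qquad \rho_j=\sqrt{1-t_j},\qquad D=\sum_jt_j,\qquad N=n-d.$$
All of these may depend on $n$.

### 3.2 Target Functions

We use signal-plus-noise targets $y=X\beta_*+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma>0$. The *unspiked problem* has data $A$ and targets $A\beta_*+\varepsilon$, with the same $A$ and $\varepsilon$.

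### 3.3 Least Squares Estimation and Risk

We fit each problem by least squares and test it on its own distribution. Given the training data, the excess risks are
$$\mathcal R_0=\|A^\dagger\varepsilon\|^2,\qquad \mathcal R_1=\|\Sigma^{1/2}X^\dagger\varepsilon\|^2=\|A'^\dagger\varepsilon\|^2,\qquad A'=X\Sigma^{-1/2}.$$
In the basis $(u_j)$, the columns of $A$ and $A'$ satisfy
$$a_j'=\rho_ja_j+\sqrt{t_j}\,v_j.\tag{3.1}$$
Thus $A'$ is also standard Gaussian. By (W1), both risks have the law of $\sigma^2\chi^2_d/\chi^2_{N+1}$, with independent numerator and denominator. Equation (3.1) also makes sense for $s_j=\infty$, that is $t_j=1$, and we allow this value.

## 4 Generalization Error

We begin with one spike. Let $\operatorname{Li}_2(x)=\sum_{k\ge1}x^k/k^2$, and let $\psi'$ be the trigamma function.

**Theorem 1 (One Spike at the Peak).** *Let $n=d\to\infty$, with a single spike of fixed strength $s$. Let $g_0,g_1,g_2$ be independent standard normal vectors in $\mathbb R^2$. Put $\rho=(1+s)^{-1/2}$ and $g_1'=\rho g_1+\sqrt{1-\rho^2}\,g_2$. Then*
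$$\frac{(\mathcal R_0,\mathcal R_1)}{\sigma^2n}\ \Rightarrow\ \left(\frac{\|g_1\|^2}{\langle g_0,g_1\rangle^2},\ \frac{\|g_1'\|^2}{\langle g_0,g_1'\rangle^2}\right)$$
*and*
$$\operatorname{Corr}(\log\mathcal R_0,\log\mathcal R_1)\to\frac13+\frac4{\pi^2}\arcsin^2\rho-\frac2{\pi^2}\operatorname{Li}_2(\rho^2).$$
*If instead there is a fixed number $r$ of spikes, all infinitely strong, the correlation tends to $\frac{2}{\pi^2}\psi'\big(\frac{r+1}2\big)$.*

At the outlier threshold $s=1$, the limit is $\frac5{12}+\frac{\log^22}{\pi^2}\approx0.47$. At $s=0.1$, far below that threshold, it is already about $0.71$. A single spike never takes it below $1/3$.

For general spikes, let $\varphi$ be as in (2.1) and define
$$\Phi(t)=\frac2{\pi^2}\int_0^1\!\!\int_0^\infty\!\!\int_0^x\frac{p\,(x-y)\,(1-\varphi(1))}{\sqrt{xy}\,(x+p)^2(y+p)^2}\ \prod_j\frac{1-pt_j}{\sqrt{(1+xt_j)(1+yt_j)}}\ dy\,dx\,dp.$$

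**Theorem 2 (Arbitrary Spikes at the Peak).** *As $n=d\to\infty$,*
$$\sup_{s_1,\dots,s_d\in[0,\infty]}\big|\operatorname{Corr}(\log\mathcal R_0,\log\mathcal R_1)-\Phi(t)\big|\to0.$$
*Moreover, for any sequence of spike configurations:*

1. *$\mathcal R_1/\mathcal R_0\to1$ in probability if and only if $D\to0$.*
2. *$(\mathcal R_0,\mathcal R_1)/n$ converges in law to a pair of independent variables if and only if $D\to\infty$.*
3. *If $D\to\infty$, then $\Phi(t)\sim4/(\pi^2D)$.*

Outliers play no role in this criterion. For example, $n$ spikes of strength $(\log n)/n$ change the covariance by $o(1)$ in operator norm, yet they make the two errors asymptotically independent.

Away from the threshold, the risks have finite variance and we can correlate them directly.

**Theorem 3 (Away From the Peak).** *For all $n,d$ with $N=n-d\ge4$, and all spike strengths,*
$$\operatorname{Corr}(\mathcal R_0,\mathcal R_1)=\frac{N\big[(d-D)N^2+nD^2\big]}{d\,(N+D)^3}+O(N^{-1/2}),$$
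*where the implied constant is absolute.*

When $1\ll N\ll n$, the correlation is $z^3+z(1-z)^2+o(1)$ with $z=N/(N+D)$. So the spikes begin to matter when their effective number is comparable to the distance from interpolation. For fixed $c<1$ and finitely many spikes, the correlation tends to one. In that regime the spikes are negligible even on the scale of the risk's own fluctuations, which strengthens the conclusion of Li & Sonthalia (2024).

The next result covers every $N$. It also shows that averaging over the label noise does not remove the effect.

**Proposition 4 (Finite-Size Bounds).** *There are absolute constants $C,c_0>0$ such that:*

1. *For all $n\ge d$, $\operatorname{Corr}(\log\mathcal R_0,\log\mathcal R_1)\le C(N+1)/D$.*
2. *For $n=d\ge C$, $\operatorname{Corr}(\log\mathbb E_\varepsilon\mathcal R_0,\log\mathbb E_\varepsilon\mathcal R_1)\le1/(1+c_0D)$.*

**Proof Idea.** At $n=d$, the log risk is essentially a difference of two log determinants. We expand these in zonal polynomials, where the spikes enter only through the factor $\chi_\kappa(1-t)$. Only partitions with at most two rows longer than one contribute. The lengths of these two rows and of the first column become $x$, $y$ and $p$. Away from the peak, we show that adding spike $j$ has nearly the same effect as redrawing feature $j$ with probability $t_j$.

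## 5 Limitation and Future Work

**Gaussian data.** The proofs use a Gaussian bulk and independent Gaussian spikes. The universality of the smallest singular values (Tao & Vu, 2010) suggests that Theorem 1 holds more widely, but we have not proved this. Nor do we treat the dependence between $F_0$ and $P$ in a trained network.

**Other regimes.** For fixed $N\ge1$ we have an upper bound on the correlation but no limit formula. For $d>n$, for ridge regression and for signal-only targets, the spikes also change the marginal law of the risk. These cases need a separate argument.

## 6 Conclusion

For $n\ge d$, spikes have no effect on the distribution of the least squares risk in the Gaussian signal-plus-noise model. They can still have a large effect on the risk of a given data set. At the double descent peak, one weak spike changes that risk by a factor of order one, and a diverging effective number of spikes replaces it by an independent copy.

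## A Proof of Theorem 2 (Arbitrary Spikes)

In all proofs we take $\sigma=1$ and work in the basis $(u_j)$. The symbol $\lesssim$ hides an absolute constant.

### A.1 Step 1: Reduce the risks to two normal variables

Let $n=d$. Let $B,B'$ consist of the first $n-1$ rows of $A,A'$, and let $\nu,\nu'$ be unit vectors spanning their kernels. Let $\eta,\eta'$ be the inner products of the last rows of $A,A'$ with $\nu,\nu'$.

**Lemma 1.** *The pair $(\mathcal R_0,\mathcal R_1)$ has the law of $\|\varepsilon\|^2(\eta^{-2},\eta'^{-2})$. Given $(B,B')$, the variables $\eta,\eta'$ are jointly normal, with mean zero, variance one and correlation $\gamma=\sum_j\rho_j\nu_j\nu_j'$.*

*Proof.* The pair $(A,A')$ is independent of $\varepsilon$ and invariant under a common left rotation. So we may replace $\varepsilon$ by $\|\varepsilon\|$ times the last coordinate vector. The last column of $A^{-1}$ is $\nu/\eta$, and likewise for $A'$. The second claim follows from (3.1) and the independence of the rows. ∎

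Put $\Gamma_n=\operatorname{Cov}(\log\eta^2,\log\eta'^2)$. Since $\operatorname{Var}\log\chi_k^2=\psi'(k/2)$ and $\psi'(1/2)=\pi^2/2$,
$$\operatorname{Corr}(\log\mathcal R_0,\log\mathcal R_1)=\frac{\psi'(n/2)+\Gamma_n}{\psi'(n/2)+\pi^2/2}=\frac{2\Gamma_n}{\pi^2}+O(1/n).\tag{A.1}$$
We have $\det AA^T=\eta^2\det BB^T$, and each of $\eta,\eta'$ is separately independent of $(B,B')$. Hence
$$\Gamma_n=\operatorname{Cov}(\log\det AA^T,\log\det A'A'^T)-\operatorname{Cov}(\log\det BB^T,\log\det B'B'^T).\tag{A.2}$$

### A.2 Step 2: Expand the log determinants

For $\kappa\ne\emptyset$, define
$$c_\kappa=\prod_{(i,j)\in\kappa\setminus\{(1,1)\}}\Big(j-1-\frac{i-1}2\Big),\qquad w_\kappa=\frac{4^{|\kappa|}c_\kappa^2}{H(2\kappa)}.$$

**Lemma 2.** *Let $m\le d$, and let $B,B'$ be standard Gaussian $m\times d$ matrices coupled as in (3.1). Then*
$$\operatorname{Cov}(\log\det BB^T,\log\det B'B'^T)=\sum_{\kappa\ne\emptyset}w_\kappa\,\frac{(m/2)_\kappa}{(d/2)_\kappa}\,\chi_\kappa(1-t),$$
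*where the sum is over partitions with at most $m$ parts.*

*Proof.* Let $f(B)$ be the centered log determinant, with Hermite expansion $\sum_\mu f_\mu\mathrm{He}_\mu(B)$. Then $\hat f(Y):=\mathbb Ef(B+Y)=\sum_\mu f_\mu Y^\mu$. Equip polynomials with the inner product $\langle Y^\mu,Y^{\mu'}\rangle=\mu!\,\mathbf 1_{\mu=\mu'}$, and let $P=\operatorname{diag}(\rho_j)$. Mehler's formula gives
$$\mathbb Ef(B)f(B')=\langle\hat f(Y),\hat f(YP)\rangle,$$
summed degree by degree. Differentiating (Z4) at $\alpha=0$ gives
$$\hat f(Y)=-\sum_{\kappa\neq\emptyset}\frac{c_\kappa\,(-1/2)^{|\kappa|}}{(d/2)_\kappa\,|\kappa|!}\,C_\kappa(YY^T).$$

The inner product is invariant under rotations and has reproducing kernel $e^{\operatorname{tr}Y^TY'}$. So (Z3) is the reproducing kernel of the polynomials invariant under left and right rotations. The polynomials $C_\kappa(YY^T)$ are linearly independent. The diagonal form of (Z3) therefore shows that they are orthogonal, with squared norms $4^{|\kappa|}|\kappa|!\,(d/2)_\kappa C_\kappa(I_m)$.

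By (Z2), the projection of $C_\kappa(YP^2Y^T)=C_\kappa(P^2Y^TY)$ onto the invariant polynomials is $\chi_\kappa(1-t)\,C_\kappa(YY^T)$. The covariance is thus
$$\sum_{\kappa\ne\emptyset}\frac{c_\kappa^2\,C_\kappa(I_m)}{(d/2)_\kappa\,|\kappa|!}\,\chi_\kappa(1-t),$$
and (Z1) finishes the proof. ∎

For $m=1$ and all $\rho_j=\rho$, the sum is
$$\sum_{a\ge1}\frac{(a-1)!^2}{a!\,(d/2)_a}\,\rho^{2a}=\begin{cases}2\arcsin^2\rho,&d=1,\\ \operatorname{Li}_2(\rho^2),&d=2.\end{cases}\tag{A.3}$$
Lemma 1 with (A.3), and Lemma 2 with (A.2), give two exact formulas:
$$\Gamma_n=2\,\mathbb E\arcsin^2\gamma=\sum_{\kappa\ne\emptyset}w_\kappa(1-z_\kappa)\,\chi_\kappa(1-t).\tag{A.4}$$
Here $\kappa$ has at most $n$ parts, and $z_\kappa=((n-1)/2)_\kappa/(n/2)_\kappa=\chi_\kappa(0,1,\dots,1)$.

### A.3 Step 3: Compute the weights

**Lemma 3.** *The weight $w_\kappa$ vanishes unless $\kappa=(a)$ or $\kappa=(a,b,1^l)$ with $a\ge b\ge1$ and $l\ge0$. We have $w_{(a)}\lesssim a^{-3/2}$ and*
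$$w_{(a,b,1^l)}=\frac{(2a-2)!!}{(2a-1)!!}\cdot\frac{(2b-3)!!}{(2b-2)!!}\cdot\frac{4(l+1)(2a-2b+1)}{(2a+l+1)(2a+l)(2b+l)(2b+l-1)}.$$

*Proof.* The box $(3,2)$ contributes a zero factor to $c_\kappa$, which proves the first claim. For one row, $w_{(a)}=4^a(a-1)!^2/(2a)!$, and Stirling's formula gives the bound. For $\kappa=(a,b,1^l)$, multiplying row by row gives
$$2^{|\kappa|-1}|c_\kappa|=(2a-2)!!\,(2b-3)!!\,(l+1)!$$
and
$$H(2\kappa)=\frac{(2a+l+1)(2a+l)(2a-1)!}{2a-2b+1}\cdot(2b+l)(2b+l-1)(2b-2)!\cdot l!\,(l+1)!.$$
Substitute these into the definition of $w_\kappa$. ∎

### A.4 Step 4: Make the limit uniform in the spikes

By (Z1), $\chi_\kappa(1-t)=\mathbb E\prod_j(1-t_j)^{k_j}$ for an exchangeable vector $(k_1,\dots,k_n)$ of nonnegative integers with sum $|\kappa|$. In particular,
$$0\le\chi_\kappa(1-t)\le1,\qquad 1-z_\kappa=\mathbb P(k_1\ge1)\le\min(1,|\kappa|/n).\tag{A.5}$$

**Lemma 4.** *In the setting of (Z5) with $d=n$ and $p>0$,*
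$$\sup_{t\in[0,1]^n}\Big|\chi_\kappa(1-t)-\prod_j\varphi(t_j)\Big|\to0.$$

*Proof.* By (Z5), any fixed number of the $k_j$ converge in total variation to independent variables with $\mathbb E(1-t)^k=\varphi(t)$. The means also converge, since
$$\mathbb Ek_1=|\kappa|/n\to\lambda:=p+(x+y)/2=-\varphi'(0).$$
Hence $k_1$ is uniformly integrable.

Order the $t_j$ decreasingly, and first suppose $D\le D_0$. Fix $J\ge2D_0$, and put $\xi_j=-\log(1-t_j)$ for $j>J$. Then $\xi_j\le2D_0/J$ and $\sum_{j>J}\xi_j\le2D_0$. Truncating at a level $K$ gives
$$\mathbb E\Big|\sum_{j>J}\xi_j(k_j-\lambda)\Big|\le2D_0\left[\Big(\frac{K^2}{J}+|\operatorname{Cov}(k_1\wedge K,k_2\wedge K)|\Big)^{1/2}+2\,\mathbb E(k_1-K)_++|\mathbb Ek_1-\lambda|\right].$$
The right side tends to zero when $n$, then $J$, then $K$ tend to infinity. So, uniformly over $D\le D_0$, the quantity $\chi_\kappa(1-t)$ is approximated by
$$\prod_{j\le J}\varphi(t_j)\cdot\exp\Big(-\lambda\sum_{j>J}\xi_j\Big).$$
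The same argument, applied to the independent limit variables, gives the same approximation for $\prod_j\varphi(t_j)$.

If $D>D_0$, rescale $t$ to have sum $D_0$. This increases both quantities, so both are at most $e^{-pD_0}+o(1)$. Now let $D_0\to\infty$. ∎

### A.5 Step 5: Put things together

**The integral.** By Lemma 3 and (A.5), the one-row partitions contribute $\lesssim\sum_aa^{-3/2}\min(1,a/n)\to0$ to (A.4). For the remaining terms, set
$$a=\lceil nx/2\rceil,\qquad b=\lceil ny/2\rceil,\qquad l=\lfloor np\rfloor.$$
Their sum is the integral of $\frac{n^3}4w_\kappa(1-z_\kappa)\chi_\kappa(1-t)$ over those $(x,y,p)\in(0,\infty)^2\times(0,1)$ with $a\ge b$ and $l+2\le n$.

For $x>y$, Wallis's formula and (Z5) give
$$\frac{n^3}4w_\kappa\to\omega(x,y,p):=\frac{p(x-y)}{\sqrt{xy}\,(x+p)^2(y+p)^2},\qquad z_\kappa\to\varphi(1).$$
Lemma 3 also gives $w_\kappa\lesssim(ab)^{-1/2}(2a+l)^{-1}(2b+l)^{-1}$. With (A.5) and $|\kappa|\le2a+l$, this yields
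$$n^3w_\kappa(1-z_\kappa)\lesssim\frac{\min(1,1/x)}{\sqrt{xy}\,(y+p)}.$$
The right side is integrable, because $\int_0^\infty y^{-1/2}(y+p)^{-1}dy=\pi/\sqrt p$. Lemma 4 and dominated convergence now show that $\sup_t|\Gamma_n-\frac{\pi^2}2\Phi(t)|\to0$. By (A.1), this is the main claim. Taking $t=0$ shows that $\Phi(0)=1$.

**Claims 1 and 2.** The function $\varphi$ is convex on $[0,1]$, so $\varphi(t)\le1-t(1-\varphi(1))$. Also $1-pt\ge(1-p)^t$. Therefore
$$\big[(1-p)e^{-(x+y)/2}\big]^D\le\prod_j\varphi(t_j)\le e^{-D(1-\varphi(1))}.\tag{A.6}$$
It follows that $\Phi\to1$ exactly when $D\to0$, and $\Phi\to0$ exactly when $D\to\infty$.

The variables $\log\eta^2$ and $\log\eta'^2$ have a fixed law with all moments finite, so their squares and product are uniformly integrable. Since $\mathbb E\log^2(\mathcal R_1/\mathcal R_0)=\pi^2-2\Gamma_n$, claim 1 follows. In the same way, asymptotic independence forces $\Gamma_n\to0$. Conversely, $\Gamma_n\to0$ gives $\gamma\to0$ in probability by (A.4). Lemma 1 and $\|\varepsilon\|^2/n\to1$ then give asymptotic independence. This proves claim 2.

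**Claim 3.** Substituting $x=p\tan^2\alpha$ and $y=p\tan^2\beta$ gives
$$\omega\,dx\,dy\,dp=4(\sin^2\alpha-\sin^2\beta)\,d\alpha\,d\beta\,\frac{dp}p,\qquad0<\beta<\alpha<\frac\pi2.$$
The angular part has total mass $2$. At fixed angles, $\lambda=p+(x+y)/2$ is proportional to $p$. So on $\{\lambda<1\}$, the image of this measure under $\lambda$ is $2\,d\lambda/\lambda$.

Fix a small $\delta>0$. On $\{\lambda\le\delta\}$ we have $1-\varphi(1)=\lambda(1+O(\delta))$ and $\prod_j\varphi(t_j)=e^{-\lambda D(1+O(\delta))}$. This region contributes $(2+O(\delta)+o(1))/D$ to the integral. By (A.6), the rest is exponentially small in $D$. Letting $\delta\to0$ proves claim 3. ∎

## B Proof of Theorem 1 (One Spike)

**The joint law.** By Lemma 1, it suffices to find the limit law of $|\gamma|$. Write $B=[b,B_1]$ and $B'=[b',B_1]$. Then $\nu\propto(1,-B_1^{-1}b)$ and $\nu'\propto(1,-B_1^{-1}b')$.

We can write $b=Gq$ and $b'=Gq'$, where $G$ is a standard Gaussian $(n-1)\times2$ matrix and $q,q'\in\mathbb R^2$ are unit vectors with $\langle q,q'\rangle=\rho$. With $W=B_1B_1^T$,
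$$|\gamma|=\frac{|q^TQq'|}{\sqrt{(q^TQq)(q'^TQq')}},\qquad Q=I_2+G^TW^{-1}G.\tag{B.1}$$
By (W1) and $G^TG/n\to I_2$, we have $Q/n\Rightarrow(M^TM)^{-1}$, where $M$ is a standard Gaussian $2\times2$ matrix.

The inverse of a symmetric $2\times2$ matrix is proportional to its conjugate by a right-angle rotation. That conjugation preserves the law of $M^TM$. So $|\gamma|$ converges in law to the absolute cosine of the angle between $Mq$ and $Mq'$. These two vectors have the law of $(g_1,g_1')$. Given $(g_1,g_1')$, the components of $g_0$ along them are standard normal, with this cosine as their correlation. This proves the first claim.

**The correlation.** By uniform integrability, $\Gamma_n$ converges to the corresponding covariance $\Gamma$ of the limit. After rotating $g_0$ by a right angle, the limit of $(\eta^2,\eta'^2)$ is
$$\left(\frac{\det[g_0,g_1]^2}{\|g_1\|^2},\ \frac{\det[g_0,g_1']^2}{\|g_1'\|^2}\right).$$
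We compute the covariance of $\log\det[g_0,g_1]^2$ and $\log\det[g_0,g_1']^2$ in two ways, using the argument for (A.2) together with (A.3).

- Factoring out $\|g_1\|^2$ and $\|g_1'\|^2$ gives $\operatorname{Li}_2(\rho^2)+\Gamma$.
- Factoring out $\|g_0\|^2$ leaves the components of $g_1,g_1'$ orthogonal to $g_0$. These are standard normal with correlation $\rho$, and independent of $g_0$. This gives $\pi^2/6+2\arcsin^2\rho$.

Equating the two and applying (A.1) gives the stated limit.

**Infinitely strong spikes.** Now $B=[B_2,B_1]$ and $B'=[B_2',B_1]$, where $B_2,B_2'$ are independent with $r$ columns each. We have $\nu\propto(w,-B_1^\dagger B_2w)$. Here the unit vector $w$ is determined by the part of $B_2$ orthogonal to the columns of $B_1$. So, given $B_1$, the vector $B_1^\dagger B_2w$ is centered normal with covariance $(B_1^TB_1)^{-1}$. The same holds independently for $B'$.

Thus (B.1) holds with $q\perp q'$, $W=B_1^TB_1$ and $G$ of size $(n-r)\times2$. By (W1), $M$ now has $r+1$ rows. In the limit, $\arcsin\gamma$ has, up to sign, density proportional to $\cos^{r-1}\vartheta$ on $(-\pi/2,\pi/2)$. The characteristic function of this law is
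$$\tau\mapsto\frac{\Gamma(\frac{r+1}2)^2}{\Gamma(\frac{r+1+\tau}2)\,\Gamma(\frac{r+1-\tau}2)},$$
where $\Gamma(\cdot)$ is Euler's gamma function. Its variance is therefore $\frac12\psi'(\frac{r+1}2)$. Apply (A.4) and (A.1). ∎

## C Proofs of Theorem 3 and Proposition 4

### C.1 Step 1: Compare spikes with redrawn features

Let $f(A,\varepsilon)$ have mean zero and variance one. Suppose it is invariant under permutations and sign changes of the columns of $A$. Write $f=\sum_kf_k$, where $f_k$ has Hermite degree $2k_j$ in column $j$. Let $V_r$ be the variance of the conditional expectation of $f$ given $\varepsilon$ and all but $r$ of the columns.

Let $\mathbf r$ be a sum of independent Bernoulli$(t_j)$ variables. Then $\mathbb E\mathbf r=D$, $\operatorname{Var}\mathbf r\le D$, $\mathbb P(\mathbf r=0)\le e^{-D}$, and
$$\mathbb E\frac1{1+\mathbf r}=\int_0^1\prod_j(1-pt_j)\,dp\le\frac1D.\tag{C.1}$$

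**Lemma 5.** *We have $1-V_r\le r(1-V_1)$ and $\mathbb Ef(A,\varepsilon)f(A',\varepsilon)\ge0$. Moreover,*
$$0\le\mathbb EV_{\mathbf r}-\mathbb Ef(A,\varepsilon)f(A',\varepsilon)\le D\sum_k(k_1-1)_+\,\mathbb Ef_k^2.$$

*Proof.* Averaging over a set of columns keeps exactly the $f_k$ whose index vanishes on that set. The first claim is then a union bound. Mehler's formula and the same observation give
$$\mathbb Ef(A,\varepsilon)f(A',\varepsilon)=\sum_k\mathbb Ef_k^2\prod_j(1-t_j)^{k_j},\qquad\mathbb EV_{\mathbf r}=\sum_k\mathbb Ef_k^2\prod_j(1-t_j)^{\min(k_j,1)}.$$
The second product exceeds the first by an amount between $0$ and $\sum_jt_j(k_j-1)_+$. Symmetry in the columns finishes the proof. ∎

### C.2 Step 2: Compute the effect of redrawing

Write $A=[A_1,A_2]$, where $A_2$ has $r$ columns. Let $\Pi$ project onto the orthogonal complement of the columns of $A_1$, which has dimension $L=N+r$. Put $S=(A_1A_1^T)^\dagger$ and $\zeta=\|\Pi\varepsilon\|^2\sim\chi_L^2$. The two blocks of $A^\dagger\varepsilon$ are
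$$e_2=(\Pi A_2)^\dagger\Pi\varepsilon,\qquad e_1=A_1^\dagger(\varepsilon-A_2e_2).\tag{C.2}$$

Given $(A_1,\varepsilon)$, the matrix $\Pi A_2$ is standard Gaussian on the range of $\Pi$, and it is independent of $A_1^\dagger A_2$. So $\|e_2\|^2/\zeta$ is independent of $(A_1,\varepsilon)$. For $N\ge4$, (W2) shows that its mean is $b/L$, where $b=r/(N-1)$. Hence
$$\mathbb E[\mathcal R_0\mid A_1,\varepsilon]=\varepsilon^TS\varepsilon+b(1+\operatorname{tr}S)\,\zeta/L.$$
Conditioning on $A_1$, the variance of this expression is
$$2\,\mathbb E\operatorname{tr}S^2+\frac{2b^2}L\,\mathbb E(1+\operatorname{tr}S)^2+(1+b)^2\operatorname{Var}\operatorname{tr}S.$$
By (W2), up to factors $1+O(1/N)$, these three terms are
$$\frac{2(d-r)n}{L^3},\qquad\frac{2r^2n^2}{N^2L^3},\qquad\frac{2(d-r)n}{N^2L^2}.$$
The case $r=0$ gives $\operatorname{Var}\mathcal R_0=(2dn/N^3)(1+O(1/N))$.

Put $z=N/(N+r)$ and
$$h(r)=\frac{N[(d-r)N^2+nr^2]}{d(N+r)^3}=z^3\Big(1-\frac rd\Big)+\frac nd\,z(1-z)^2.$$
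Since $n/d=1+N/d$, on $[0,d]$ we have $0\le h\le3z$ and $|h''|\lesssim n/(dN^2)$. For the standardized version of $\mathcal R_0$, we conclude that
$$V_r=h(r)+O(1/N).\tag{C.3}$$

### C.3 Step 3: Bound the higher Hermite degrees

Assume $N$ exceeds a large constant. Take $r=1$ in (C.2), and call the last column $a$. Then
$$\mathcal R_0=\varepsilon^TS\varepsilon-2e\,a^TS\varepsilon+e^2(1+a^TSa),\qquad e=\frac{a^T\Pi\varepsilon}{\|\Pi a\|^2}.$$
Put $\hat e=a^T\Pi\varepsilon/(N+1)$ and
$$U=\varepsilon^TS\varepsilon-2\hat e\,a^TS\varepsilon+\hat e^2(1+\operatorname{tr}S).$$
This is a polynomial of degree two in $a$, and
$$\mathcal R_0-U=-2(e-\hat e)\,a^TS\varepsilon+(e^2-\hat e^2)(1+\operatorname{tr}S)+e^2(a^TSa-\operatorname{tr}S).$$
With $\nabla$ the gradient in $a$,
$$\nabla(e-\hat e)=\Big(\frac1{\|\Pi a\|^2}-\frac1{N+1}\Big)\Pi\varepsilon-\frac{2e\,\Pi a}{\|\Pi a\|^2}.$$
Moments of the chi-squared law show that $e,\hat e,\nabla e,\nabla\hat e$ have $L^4$ norms $O(N^{-1/2})$. They also show that $e-\hat e$ and $\nabla(e-\hat e)$ have $L^4$ norms $O(N^{-1})$. Given $A_1$, all of these are independent of $(Sa,S\varepsilon)$. The product rule and (W2) therefore give
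$$\mathbb E\|\nabla(\mathcal R_0-U)\|^2\lesssim N^{-2}\,\mathbb E\operatorname{tr}S^2+N^{-3}\,\mathbb E(1+\operatorname{tr}S)^2\lesssim n^2/N^5.$$

The left side is the sum of the squared norms of the Hermite components in $a$, each weighted by its degree. The components of degree at least four are those of $\mathcal R_0$. Dividing by $\operatorname{Var}\mathcal R_0$, we get
$$\sum_k(k_1-1)_+\,\mathbb Ef_k^2\lesssim\frac n{dN^2}.\tag{C.4}$$

### C.4 Step 4: Put things together

**Proof of Theorem 3.** Since $h$ is bounded, we may assume $N$ is large. Lemma 5, (C.3), (C.4) and a second-order Taylor expansion of $h$ at $D$ give
$$|\operatorname{Corr}(\mathcal R_0,\mathcal R_1)-h(D)|\lesssim\frac1N+\frac{Dn}{dN^2}\lesssim\frac1N+\frac D{N^2}.$$
This suffices if $D\le N^{3/2}$. Otherwise, Lemma 5, (C.1), (C.3) and $h\le3z$ show that both the correlation and $h(D)$ lie between $0$ and $3N/D+O(1/N)=O(N^{-1/2})$. ∎

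**Proof of Proposition 4.** For the first claim, let $r\ge1$ and write
$$\log\mathcal R_0=\log\frac{\|e_2\|^2}\zeta+\log\zeta-\log\frac{\|e_2\|^2}{\mathcal R_0}.$$
The first term is independent of $(A_1,\varepsilon)$. The vector $A^\dagger\varepsilon$ is spherically symmetric, so $\|e_2\|^2/\mathcal R_0$ has the law $\mathrm{Beta}(\frac r2,\frac{d-r}2)$. The last two terms thus each have variance at most $\psi'(r/2)\lesssim1/r$. Also
$$\operatorname{Var}\log\mathcal R_0\ge\psi'\Big(\frac{N+1}2\Big)\ge\frac2{N+1}.$$
Hence $V_r\lesssim(N+1)/(1+r)$ for all $r\ge0$. Lemma 5 and (C.1) give the claim.

For the second claim we sample rows of the inverse, as in Tao & Vu (2010). Let $n=d$ and $K=(A^TA)^{-1}$, so that $\mathbb E_\varepsilon\mathcal R_0=\operatorname{tr}K$. The block $K_{22}=(A_2^T\Pi A_2)^{-1}$ is independent of $A_1$. Put
$$Y=\frac nr\cdot\frac{\operatorname{tr}K_{22}}{\operatorname{tr}K}.$$
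Given the eigenvalues of $K$, its eigenvectors are Haar distributed. So $Y$ is a convex combination of variables with law $\frac nr\mathrm{Beta}(\frac r2,\frac{n-r}2)$.

The function equal to $\log^2y$ on $(0,1]$ and to $(y-1)^2$ on $[1,\infty)$ is convex and dominates $\log^2y$. Jensen's inequality gives $\mathbb E\log^2Y\lesssim1/r$. Consequently
$$\operatorname{Var}\mathbb E[\log\operatorname{tr}K\mid A_1]\lesssim1/r.$$

For $r=1$ we have $K_{22}\sim1/\chi^2_1$, so $\log(\operatorname{tr}K/n)$ is bounded in $L^2$. On the other hand, $\operatorname{tr}K\ge\sigma_{\min}(A)^{-2}$, and Edelman (1988) showed that
$$\mathbb P(n\sigma_{\min}(A)^2\le x)\to1-e^{-x/2-\sqrt x}>0\qquad\text{for every }x>0.$$
So $\operatorname{Var}\log\operatorname{tr}K$ is bounded below for large $n$, and $V_r\lesssim1/(1+r)$.

Choosing a large fixed $r$ in $1-V_r\le r(1-V_1)$ gives $V_1\le1-c_1$ for an absolute $c_1>0$. Since $V_r$ is nonincreasing, Lemma 5 and (C.1) bound the correlation by
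$$\min\{C/D,\ 1-c_1(1-e^{-D})\}.$$
This is at most $1/(1+c_0D)$ when $c_0$ is small enough. ∎
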